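# Online Permutation Feature Importance of Learned Models: The Fourth-Root Rate Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation feature importance (PFI) can be tracked on a data stream with two model evaluations per observation. For a static model, the error over $N$ observations is of order $N^{-1/2}$. We ask how much of this accuracy remains when the model is trained on the stream on which it is explained. For bounded marginal densities and $q$ evaluations of the current model per step, we prove that the optimal error is $N^{-1/2}+(qN)^{-1/4}$, up to logarithmic factors. The upper bound comes from a new estimator that is valid for every learner. The lower bound holds for all adaptive explainers, even when the model has zero risk and changes by an arbitrarily small amount. Recovering the static accuracy therefore takes $N^{2-o(1)}$ evaluations, essentially the cost of evaluating all pairs of observations.

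## Introduction

Models on data streams are commonly run in test-then-train mode: each observation is first predicted and then used for an update. The observation is new to the model when it is predicted, so the running loss estimates the average risk of any learner with error $\mathcal O(N^{-1/2})$.

Incremental PFI (iPFI), due to Fumagalli et al. (2022), aims at a similar guarantee for feature importance (FI). It replaces a feature of the current observation by a stored value and smooths the resulting increase in loss with a parameter $\alpha\approx 2/N$. Its analysis gives a variance of nearly $\mathcal O(\alpha)$, and a bias bounded by the amount of model change.

However, PFI is an expectation over *two* independent observations, and only one observation is ever new to the model. We determine what this costs, over all possible estimators.

**Contribution.**

- We give an estimator with mean squared error $\mathcal O(1/N+1/\sqrt{qN})$ for every learner. It needs no stability, smoothness or capacity assumption. Under the same conditions, iPFI can have constant bias.
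- We prove a matching lower bound, up to logarithmic factors, against explainers with adaptive evaluations and unlimited memory. This is our main result.
- For a constant budget, it follows that the best possible mean squared error is about $\sqrt\alpha$. Delaying training by a single observation improves it to $\alpha$.

**Related Work.** PFI originates with Breiman (2001), and Fisher, Rudin, and Dominici (2019) analyze it as a U-statistic. For iPFI, Fumagalli et al. (2022) obtain the variance bounds $\mathcal O(\alpha\log(1/\alpha))$ under uniform sampling and $\mathcal O(\alpha+1/L)$ for a geometric reservoir of size $L$. Muschalik et al. (2023) obtain $\mathcal O(\alpha)$ for incremental SAGE with a constant model and exact sampling. Hooker, Mentch, and Zhou (2021) stress that PFI depends on predictions outside the data's support. Our hard instance is built in that region.

Dependence between a model and its buffer is a recognized issue in online pairwise learning. Wang et al. (2013) and Kar et al. (2013) control it by covering numbers and Rademacher complexities, which give no guarantee for unrestricted models. Yang et al. (2021) pair each observation with its predecessor. Gopalan et al. (2025) study the communication needed to average a known function over two separately held distributions.

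Our estimator adapts the reweighting idea of kernel mean matching (Huang et al. 2006). The lower bound hides a signal along a chain, in the spirit of Nesterov (2004) and of the lower bounds for unknown covariance by Verzelen and Gassiat (2018) and Kong and Valiant (2018). The exponent four also appears in non-adaptive query bounds for dense Max-Cut (Bei and Wu 2026; He 2026), where He proves a cubic adaptive bound. To handle adaptivity, we combine the gauge transformation of Nishimori (1981), a local Ward identity in the style of Aizenman and Simon (1980), and a martingale induction on the degree like that of Girish, Tal, and Wu (2021).

## Global Feature Importance of a Learned Model

Let $Z_t=(X_t,Y_t)$, $t\ge1$, be iid with law $P$, and fix a feature set $S$. We split each observation into $A_t:=(X_t^{(\bar S)},Y_t)$ and $B_t:=X_t^{(S)}$, with laws $P_A$ and $P_B$.

A *learner* produces models $h_t$ that depend measurably on $Z_1,\dots,Z_{t-1}$. It may start from any pre-trained model, and it does not observe the explainer. For $a=(x^{(\bar S)},y)$ we write
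$$f_t(a,b):=\|h_t(x^{(\bar S)},b)-y\|,$$
and we assume $f_t\in[0,1]$. The FI of $h_t$ and its average over the window are
$$\phi(h_t):=\iint f_t\,dP_A\,dP_B-\int f_t\,dP,\qquad \Phi_N:=\frac1N\sum_{t=1}^N\phi(h_t).$$
Following Fumagalli et al., we measure model change by $\Delta(h,h'):=\mathbb E\|h(X)-h'(X)\|$ and by $\Delta_S(h,h')$, the same expression with $X^{(S)}$ replaced by an independent copy.

**Explainers.** At step $t$, an *explainer with budget $q$* sees $Z_t$ and evaluates $h_t$ at up to $q$ inputs. These may be random and may depend on everything it has seen. It has no other access to the models or the learner. After step $N$ it outputs an estimate $\hat\phi$.

We assume $P_A\le\kappa\mu$ and $P_B\le\kappa\nu$, where $\kappa\ge1$ and the probability measures $\mu,\nu$ are known. On a bounded domain with uniform $\mu$ and $\nu$, this means that the two marginal densities are bounded.

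### Incremental PFI

The iPFI estimator averages the increments $\lambda_t:=f_t(A_t,B_r)-f_t(A_t,B_t)$, where $r<t$ is chosen by a sampling strategy. Two elementary observations frame our results.

**Lagged Model.** Suppose that $h_t$ depends only on $Z_1,\dots,Z_{t-2}$, and take $r=t-1$. Then $\lambda_t-\phi(h_t)$ is a function of $Z_1,\dots,Z_t$, is centered given $Z_1,\dots,Z_{t-2}$, and has variance at most one. Terms two or more steps apart are uncorrelated, so for any fixed weights
$$\mathbb E\Big(\sum_{t\ge2}w_t(\lambda_t-\phi(h_t))\Big)^2\le3\sum_{t\ge2}w_t^2 .$$
The right-hand side is $\mathcal O(1/N)$ for a window and $\mathcal O(\alpha)$ for exponential smoothing. Static models are a special case.

**Learned Model.** Let $X$ be uniform on $[0,1)^2$, $Y=\mathbf 1\{X^{(1)}\ge\frac12\}$ and $S=\{2\}$. Let $h_t(x)=Y_r$ if $x^{(2)}=X_r^{(2)}$ for some $r<t$, and $h_t(x)=\mathbf 1\{x^{(1)}\ge\frac12\}$ otherwise. Then $\phi(h_t)=0$ and $\Delta=\Delta_S=0$, but $\lambda_t=|Y_r-Y_t|$ has mean $\frac12$.

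The bias bound of Fumagalli et al. (2022, Theorem 4 of the arXiv version) therefore needs a further condition, such as independence of the model and the stored observation. The question is whether another estimator can do without one.

## Reweighted Permutation Feature Importance

Since stored observations may have been memorized, we draw synthetic reference points that the learner never sees. They have the wrong distribution. We correct this with weights, chosen so that the reference values reproduce the losses caused by fresh feature values.

For $x,y\in\mathbb R^m$, let $\langle x,y\rangle_m:=\frac1m\sum_ix_iy_i$, with norm $\|\cdot\|_m$. Matrices act with the same normalization, $(Fw)_i:=\frac1m\sum_jF_{ij}w_j$.

> **Algorithm 1: Reweighted PFI**
>
> **Require:** window $N$, budget $q\ge4$, and $\mu,\nu,\kappa$.
>
> 1. Set $m\leftarrow\lfloor\sqrt{(q-1)N/3}\rfloor$. Draw $a_1,\dots,a_m\sim\mu$ and $b_1,\dots,b_m\sim\nu$ independently.
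> 2. Give each step $q-1$ slots. Assign the entries of three $m\times m$ matrices $F,U,V$ to distinct slots uniformly at random.
> 3. At step $t$, evaluate $f_t(A_t,B_t)$. Fill the entries assigned to this step by $F_{ij}\leftarrow f_t(a_i,b_j)$, $U_{ij}\leftarrow f_t(A_t,b_j)$ and $V_{ij}\leftarrow f_t(a_i,B_t)$.
> 4. Set $\hat u_j\leftarrow\frac1m\sum_iU_{ij}$ and $\hat v_i\leftarrow\frac1m\sum_jV_{ij}$.
> 5. Let $\hat w$ be the least-norm minimizer of $\|Fw-\hat v\|_m$ over $w\in[0,\kappa]^m$.
> 6. Return $\hat\phi\leftarrow\langle\hat u,\hat w\rangle_m-\frac1N\sum_tf_t(A_t,B_t)$.

Repeating the schedule with period $N$ and overwriting old entries gives an anytime version for the most recent $N$ steps. The same analysis applies to it.

### Theoretical Results on Optimal Estimation Quality

The proofs are in the technical supplement. Throughout, $c$ and $C$ denote positive absolute constants.

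**Upper Bound.** The weights need not approximate the true density, and no condition on the spectrum of $F$ is required.

**Theorem 1 (Error for learned Model).** *For every learner and every $q\ge4$, Algorithm 1 satisfies*
$$\mathbb E(\hat\phi-\Phi_N)^2\le49\kappa^4\Big(\frac1N+\frac4{\sqrt{qN}}\Big).$$

**Lower Bound.** Algorithm 1 spends order $m^2$ evaluations to reach error $m^{-1/2}$, and its schedule is fixed in advance. Nevertheless, no explainer achieves a better exponent.

We use $X\in[0,1)^2$, binary labels and predictions, $S=\{2\}$, uniform $\mu$ and $\nu$, and $\kappa=32$. We call a distribution and a learner of this kind *admissible*.

**Theorem 2 (Lower Bound for learned Model).** *Let $qN\ge2$ and $\delta>0$. For every explainer with budget $q$, there are an admissible distribution and learner such that:*

1. *All models have zero risk, and $\Delta(h_s,h_t)=0$ and $\Delta_S(h_s,h_t)\le\delta$ for all $s,t\le N$.*
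2. *With probability at least $1/3$, the output $\hat\phi$ differs from every convex combination of $\phi(h_1),\dots,\phi(h_N)$ by at least*
$$c\,(qN)^{-1/4}(\log qN)^{-10}.$$

The theorem covers the window average, exponentially weighted averages and the FI of the last model. Its learner simply memorizes the label that came with each feature value and otherwise keeps its pre-trained predictions.

Outside the data's support, those predictions form a noisy table. Memorization prevents the explainer from reading any entry whose row and column both come from the stream. The other entries describe the links of a chain of hidden angles, and the FI depends on the angle between the chain's two ends. For links of strength $s$, we show that this angle stays hidden until nearly $s^{-4}$ entries have been read.

**Theorem 3 (Minimax Rate).** *Let $\mathcal R(N,q)$ be the infimum, over explainers with budget $q\ge4$, of the worst admissible value of $\mathbb E(\hat\phi-\Phi_N)^2$. Then*
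$$c\Big(\frac1N+\frac1{\sqrt{qN}\,(\log qN)^{20}}\Big)\le\mathcal R(N,q)\le C\Big(\frac1N+\frac1{\sqrt{qN}}\Big).$$

**Summary.** With $\alpha=2/(N+1)$, the optimal mean squared error for learned models is $\alpha+\sqrt{\alpha/q}$, up to logarithmic factors. Reaching order $\alpha$ takes $q\ge N/\operatorname{polylog}N$ evaluations per step, while two suffice for a lagged model. Adding a term that vanishes with $\Delta$ and $\Delta_S$ cannot restore the faster rate, because $\delta$ in Theorem 2 is arbitrary. The supplement also shows that a long warm-up does not help and that the density bound cannot be dropped.

## Conclusion and Future Work

In the test-then-train protocol, risk can be tracked at the square-root rate, but PFI only at the fourth-root rate. When it is possible to delay updates, or to keep the previous model available, doing so is worth a factor of nearly $N$ in evaluations. Otherwise, reweighting is optimal up to logarithmic factors.

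Our lower bound identifies a worst-case exponent. Its constants are too small to be informative at practical window sizes, and it does not say that iPFI fails for any particular standard learner. The exact logarithmic factor, the dependence on $\kappa$, and the rate for independent features remain open.

---

# Technical Supplement

## Proofs

### Proof of Theorem 1

There are $R:=(q-1)N\ge3m^2$ slots, and $m\ge\sqrt{qN}/4$. Put $\varepsilon^2:=1/m+1/N$, $\bar f:=\frac1N\sum_tf_t$ and $\psi:=\iint\bar f\,dP_A\,dP_B$. Define
$$\bar u_j:=\int\bar f(\cdot,b_j)\,dP_A,\quad \bar v_i:=\int\bar f(a_i,\cdot)\,dP_B,\quad p_i:=\frac{dP_A}{d\mu}(a_i),\quad w_j:=\frac{dP_B}{d\nu}(b_j).$$

Condition on the stream and the reference points. Each matrix entry is then a $[0,1]$-valued function of its own uniform slot. Slots are drawn without replacement, so two different entries have covariance at most $1/(4(R-1))$. An average of $m$ entries with coefficients in $[0,k]$ thus has conditional variance at most $k^2/(2m)$.

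The conditional mean of $(Fw)_i$ is $\frac1m\sum_j\bar f(a_i,b_j)w_j$. Given the stream and $a_i$, this is an average of $m$ iid variables in $[0,\kappa]$ with mean $\bar v_i$.

The conditional mean of $\hat v_i$ is $\frac1N\sum_tf_t(a_i,B_t)$. It differs from $\bar v_i$ by an average of $N$ martingale differences, each of variance at most $1/4$. Consequently,
$$\mathbb E\|Fw-\bar v\|_m^2\le\kappa^2\varepsilon^2,\qquad \mathbb E\|\hat v-\bar v\|_m^2\le\varepsilon^2 .$$
By symmetry, the same bounds hold for $F^\top p-\bar u$ and $\hat u-\bar u$. Given the stream, the products $p_i\bar v_i\in[0,\kappa]$ are iid with mean $\psi$.

Now decompose
$$\langle\hat u,\hat w\rangle_m-\psi=\langle\hat u-F^\top p,\hat w\rangle_m+\langle p,F\hat w-\hat v\rangle_m+\langle p,\hat v-\bar v\rangle_m+\big(\langle p,\bar v\rangle_m-\psi\big).$$
We have $\|\hat w\|_m,\|p\|_m\le\kappa$. Since $w$ is feasible in step 5, also $\|F\hat w-\hat v\|_m\le\|Fw-\hat v\|_m$. The four terms therefore have $L^2$ norms at most $2\kappa^2\varepsilon$, $2\kappa^2\varepsilon$, $\kappa\varepsilon$ and $\kappa\varepsilon$.

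The error of the risk estimate in step 6 is another martingale average, with $L^2$ norm at most $\varepsilon$. The total is at most $7\kappa^2\varepsilon$. ∎

### Proof of Theorem 2

We first prove a general statement about adaptive queries and then embed it in a data stream. A standard complex Gaussian has density $\pi^{-1}\exp(-|\eta|^2)$.

**The Chain Game.** Let $K\ge3$ and $1\le M\le2^K$ be integers, and set
$$s:=10^{-4}K^{-6}M^{-1/4}.$$
There are layers $0,\dots,2K+1$ with $M$ vertices each. Every vertex $w$ has a known radius $\rho_w\in[0,1]$ and a phase $z_w$ on the unit circle. The phases equal $1$ in layer $0$ and $e^{\mathrm i\theta}$ in layer $2K+1$. In the other layers, called *interior*, they are independent, uniform and hidden.

An edge $e=(w,w')$ joins any vertex $w$ to any vertex $w'$ of the next layer. Querying it reveals
$$O_e=s_ez_w\bar z_{w'}+\xi_e,\qquad s_e:=s\rho_w\rho_{w'},$$
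where the $\xi_e$ are independent standard complex Gaussians.

**Proposition 1.** *For every algorithm that adaptively queries at most $M$ edges, the output laws under $\theta=0$ and $\theta=\pi$ have total variation distance at most $0.06$.*

*Proof.* We may assume that the algorithm is deterministic and queries exactly $M$ distinct edges $e_1,\dots,e_M$. Let $G_t:=\{e_1,\dots,e_t\}$ and $G:=G_M$.

Multiply all phases in layers $K+1,\dots,2K+1$ by $e^{-\mathrm i\theta}$. The law of the phases no longer depends on $\theta$, and $O_e$ has conditional mean $s_e\omega_ez_w\bar z_{w'}$. Here $\omega_e=e^{-\mathrm i\theta}$ on the *middle* edges, between layers $K$ and $K+1$, and $\omega_e=1$ elsewhere. Define
$$\eta_e:=\bar\omega_e\bar z_wz_{w'}O_e-s_e .$$
Over all edges, the $\eta_e$ are iid standard complex Gaussians, independent of the phases.

The transcript has density $\pi^{-M}\int\prod_{e\in G}\exp(-|\eta_e|^2)\,dz$. Write $\langle\cdot\rangle$ for expectation given the transcript. For a fixed transcript and a middle edge, $\partial_\theta\eta_e=\mathrm i(\eta_e+s_e)$, and hence $\partial_\theta|\eta_e|^2=2s_e\operatorname{Im}\eta_e$. The score of the transcript is therefore $-2\operatorname{Im}\langle\Sigma\rangle$, where
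$$\Sigma:=\sum_{e\in G\text{ middle}}s_e\eta_e .$$
Integrating the derivative of the density gives
$$\mathrm{TV}\le\int_0^\pi\mathbb E_\theta|\langle\Sigma\rangle|\,d\theta.\tag{1}$$
We fix $\theta$ and replace $\Sigma$ by a much smaller polynomial with the same conditional mean.

The complex Hermite polynomials are defined by
$$\exp(x\eta+y\bar\eta-xy)=\sum_{a,b\ge0}H_{a,b}(\eta)\frac{x^ay^b}{a!\,b!}.$$
They are centered under the Gaussian law unless $a=b=0$, and $H_{1,0}(\eta)=\eta$.

A *diagram* $D$ places $a_e$ arcs $w\to w'$ and $b_e$ arcs $w'\to w$ on each edge $e=(w,w')$. Let $|D|$ be its number of arcs and $H_D:=\prod_eH_{a_e,b_e}(\eta_e)$. We say that $D$ *lies in* $G$ if all its arcs are on edges of $G$. The *charge* $\chi_w(D)$ is the in-degree of $w$ minus its out-degree.

**Lemma 1.** *If $D$ lies in $G$ and $w$ is interior, then*
$$\chi_w(D)\langle H_D\rangle=\sum_{e\in G,\ e\text{ joins }w\text{ and }w'}s_e\big(\langle H_{D+(w\to w')}\rangle-\langle H_{D+(w'\to w)}\rangle\big).$$

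*Proof.* The functions $\Psi_{a,b}:=H_{a,b}\exp(-|\eta|^2)$ have generating function $\exp(-(\eta-y)(\bar\eta-x))$. It follows that
$$\partial_\eta\Psi_{a,b}=-\Psi_{a,b+1},\qquad\partial_{\bar\eta}\Psi_{a,b}=-\Psi_{a+1,b},\qquad(\eta\partial_\eta-\bar\eta\partial_{\bar\eta})\Psi_{a,b}=(a-b)\Psi_{a,b}.$$
Fix the transcript. Rotating the phase at the upper endpoint of $e$ rotates $\eta_e+s_e$ by the same angle. The derivative of $\Psi_{a,b}(\eta_e)$ in this angle is
$$\mathrm i\big[(a-b)\Psi_{a,b}+s_e\Psi_{a+1,b}-s_e\Psi_{a,b+1}\big].$$
At the lower endpoint the sign is reversed. In both cases, an added incoming arc has coefficient $\mathrm is_e$ and an added outgoing arc has coefficient $-\mathrm is_e$.

The derivative of $\prod_{e\in G}\Psi_{a_e,b_e}(\eta_e)$ in the angle of $z_w$ integrates to zero over the phases. Dividing by $\mathrm i\int\prod_{e\in G}\exp(-|\eta_e|^2)\,dz$ gives the claim. ∎

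The next lemma shows that square-root cancellation survives the adaptive choice of $G$.

**Lemma 2.** *Let $\mathcal A$ be a fixed family of diagrams with exactly $j\le K$ arcs, and fix coefficients $|c_D|\le1$. Suppose that, for every possible $G$, at most $J$ members of $\mathcal A$ lie in $G$. Then, with $C_K:=300K^4$,*
$$\mathbb E\Big|\sum_{D\in\mathcal A\text{ in }G}c_DH_D\Big|\le C_K^{\,j}\sqrt J .$$

*Proof.* Let $p_k:=4K^2/k$ for $1\le k\le K$, and $p_0:=\infty$. We use three facts.

(a) For a complex martingale with $\mathsf M_0=0$ and $p\ge2$,
$$\big\|\max_t|\mathsf M_t|\big\|_p\le p\,\Big\|\Big(\sum_t|\mathsf M_t-\mathsf M_{t-1}|^2\Big)^{1/2}\Big\|_p .$$
This is the square function inequality of Burkholder (1988), with constant $p-1$, combined with Doob's inequality.

(b) Since $p_k\ge4K$, the $p_k$-norm of a maximum of at most $2^{5K}$ nonnegative variables is at most three times their largest $p_k$-norm.

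(c) For $1\le a+b\le K$, we have $\|H_{a,b}\|_{p_{a+b}}\le(3K)^{a+b}$. Indeed, the generating function gives $H_{a,b}(\eta)=\mathbb E_\zeta[(\eta+\mathrm i\zeta)^a(\bar\eta+\mathrm i\bar\zeta)^b]$ for an independent standard complex Gaussian $\zeta$. The bound follows from Jensen's inequality and $\|\eta\|_{4K^2}=((2K^2)!)^{1/(4K^2)}\le\sqrt2K$.

For a diagram $E$ with $|E|\le j$, let
$$\mathsf M_t(E):=\sum_Dc_{E+D}H_D,$$
where $D$ ranges over the diagrams in $G_t$ that share no edge with $E$ and satisfy $E+D\in\mathcal A$. Let $J_t(E)$ be the number of terms, and put
$$\mathsf X(E):=\max_t\frac{|\mathsf M_t(E)|}{\sqrt{J_t(E)}},\qquad 0/0:=0.$$
We show by induction on $k=j-|E|$ that $\|\mathsf X(E)\|_{p_k}\le C_K^k$. The empty diagram $E$ then gives the lemma. For $k=0$, we have $\mathsf X(E)\le1$.

Let $k\ge1$, so that $\mathsf M_0(E)=J_0(E)=0$. For an edge $e$ unused by $E$, let $E^{e,a,b}$ be $E$ with the arc counts $(a,b)$ placed on $e$. If $E$ uses $e_t$, neither process changes at time $t$. Otherwise, summing over $1\le a+b\le k$,
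$$\mathsf M_t(E)-\mathsf M_{t-1}(E)=\sum_{a,b}H_{a,b}(\eta_{e_t})\,\mathsf M_{t-1}(E^{e_t,a,b}),$$
$$J_t(E)-J_{t-1}(E)=\sum_{a,b}J_{t-1}(E^{e_t,a,b}).$$
In the filtration generated by the phases and $\eta_{e_1},\dots,\eta_{e_t}$, the process $\mathsf M_t(E)$ is a martingale. The process $J_t(E)$ is predictable and nondecreasing.

Let $W:=\max_{e,a,b}|H_{a,b}(\eta_e)|\,\mathsf X(E^{e,a,b})$, over all edges unused by $E$ and all $1\le a+b\le k$. There are at most $(2K+1)M^2\le2^{3K}$ edges and $(K+1)^2\le2^{2K}$ pairs. Hölder's inequality, (b), (c) and the induction hypothesis give
$$\|W\|_{p_k}\le3\max_{1\le l\le k}(3K)^lC_K^{k-l}=9KC_K^{k-1}.$$
By Cauchy–Schwarz,
$$|\mathsf M_t(E)-\mathsf M_{t-1}(E)|^2\le(K+1)^2W^2\big(J_t(E)-J_{t-1}(E)\big).$$

For an integer $r\ge0$, keep only the increments with $J_t(E)\le4^r$. By predictability, this defines a martingale $\mathsf M^{(r)}$, and its square function is at most $(K+1)W2^r$.

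Every nonzero $J_t(E)$ lies between $1$ and $(2^{3K+1})^K\le4^{2K^2}$. Choosing the least $r$ with $J_t(E)\le4^r$ shows that
$$\mathsf X(E)\le\max_{0\le r\le2K^2}2^{1-r}\max_t|\mathsf M^{(r)}_t| .$$
By (a) and (b),
$$\|\mathsf X(E)\|_{p_k}\le6\cdot4K^2(K+1)\cdot9KC_K^{k-1}\le C_K^k.\qquad∎$$

**Expansion.** We apply Lemma 1 repeatedly and record the terms as *traces*, which are weighted sequences of arcs.

A trace of length one is an upward arc on a middle edge $e$. Its weight is $s_e$, and its *tip* is the upper endpoint. A trace is *complete* if it has length $K$ or if all charges of its diagram vanish.

An incomplete trace with diagram $D$ has a *pivot* $w$. This is the tip if the tip has nonzero charge, and otherwise the first charged vertex in a fixed order. An *extension* appends an arc $w\to w'$ or $w'\to w$ on any edge $e$ at $w$. The weight is multiplied by $s_e/\chi_w(D)$ or $-s_e/\chi_w(D)$, respectively, and $w'$ becomes the tip. These definitions do not involve $G$.

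A trace of length $j$ stays within layers $K+1-j,\dots,K+j$, so every pivot is interior. Lemma 1 therefore gives
$$\langle\Sigma\rangle=\sum_{j=2}^K\Big\langle\sum_{D\in\mathcal A_j\text{ in }G}c_DH_D\Big\rangle.\tag{2}$$
Here $\mathcal A_j$ consists of the diagrams of complete traces of length $j$, and $c_D$ is the total weight of the complete traces with diagram $D$. Nonzero charges are integers, and $D$ has at most $j!$ orderings. Hence $|c_D|\le(Ks)^j$.

**Counting.** For $j<K$, a diagram in $\mathcal A_j$ is connected and has no charges. It has an Euler circuit, so it is determined by a closed walk of length $j$. If $\mathsf A$ is the adjacency matrix of $G$, the number of these diagrams in $G$ is at most
$$\operatorname{tr}\mathsf A^j\le(\operatorname{tr}\mathsf A^2)^{j/2}=(2M)^{j/2}.$$

For $j=K$ we count the traces in $G$. The first arc has at most $M$ choices. Call a later step *new* if its tip has not occurred before, and *old* otherwise. The types, the orientations and the tips of the old steps together have at most $(4K)^K$ choices.

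A new tip has charge $\pm1$, so it is the next pivot. A maximal run of $l$ new steps is thus a path from a vertex determined by the earlier steps. It is specified by $\lceil l/2\rceil$ directed edges of $G$, which gives at most $(2M)^{(l+1)/2}$ choices. Runs are separated by old steps, so the numbers $l+1$ sum to at most $K$. At most $M(4K)^K(2M)^{K/2}$ members of $\mathcal A_K$ therefore lie in $G$.

Set $\lambda:=2K^{3/2}C_Ks(2M)^{1/4}$, so that $\lambda\le1/10$. Jensen's inequality and Lemma 2, applied to (2), give
$$\mathbb E|\langle\Sigma\rangle|\le\sum_{j\ge2}\lambda^j+\sqrt M\lambda^K\le\frac1{90}+\Big(\frac{\sqrt2}{10}\Big)^3<\frac1{60}.$$
By (1), $\mathrm{TV}\le\pi/60<0.06$. This proves Proposition 1. ∎

**The Hard Instance.** Let $Q:=qN$, and let $K\ge3$ be the least integer with $M:=(2K+1)Q\le2^K$. Then $K=\mathcal O(\log Q)$. Take $s$ as above, $\gamma:=1/K$ and $\sigma^2:=K+\frac12$.

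Let $\mathbb D$ be the complex unit disc. For $u,v\in\mathbb C^K$ define
$$g(u,v):=\operatorname{Re}\Big[\sum_{k=1}^Ku_k\bar v_k-\sum_{k=1}^{K-1}u_k\bar v_{k+1}\Big].$$
For $x,y\in\mathbb C$ and the all-ones vector $\mathbf 1$, the sums telescope:
$$g(u+x\mathbf 1,v+y\mathbf 1)=g(u,v)+\operatorname{Re}(x\bar v_1)+\operatorname{Re}(u_K\bar y)+\operatorname{Re}(x\bar y).\tag{3}$$
The set $\Omega_\theta:=\gamma e^{\mathrm i\theta}\mathbf 1+(1-\gamma)\mathbb D^K$ is contained in $\mathbb D^K$. Its relative volume is $\beta:=(1-1/K)^{2K}>1/16$.

Divide $[0,1)$ into $2n$ equal cells. *Rows* are the $n$ cells of the first feature in $[0,\frac12)$. *Columns* are the $n$ cells of the second feature in $[\frac12,1)$. Below, $o(1)$ refers to $n\to\infty$ with $q$ and $N$ fixed.

For $\theta\in\{0,\pi\}$, we draw a random instance. Each row $r$ and each column $c$ receives an independent uniform vector $u(r)$ or $v(c)$ in $\mathbb D^K$. With independent $\xi_{rc}\sim\mathcal N(0,\sigma^2)$, define the table
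$$T_{rc}:=\mathbf 1\{s\,g(u(r),v(c))+\xi_{rc}>0\}.$$
A row is *active* if $u(r)\in\Omega_0$, and a column is active if $v(c)\in\Omega_\theta$. If there is no active row or no active column, choose the instance arbitrarily. Otherwise, define it as follows.

- *Distribution.* The label $Y$ is a fair bit, and the features are independent given $Y$. For $Y=0$, the first feature is uniform on the active rows and the second is uniform on $[0,\frac12)$. For $Y=1$, the first is uniform on $[\frac12,1)$ and the second is uniform on the active columns.
- *Initial model.* We set $h_1(x)=T_{rc}$ for $x\in r\times c$, and $h_1(x)=\mathbf 1\{x^{(1)}\ge\frac12\}$ outside the table.
- *Learner.* If an earlier observation had its first feature in the cell of $x^{(1)}$, then $h_t(x)$ is that observation's label. Failing that, the same rule is applied to the second feature. Otherwise, $h_t(x)=h_1(x)$.

With probability $1-o(1)$, at least $n/16$ rows and $n/16$ columns are active. The instance is then admissible, and every cell has marginal probability at most $8/n$.

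Either feature determines the label, so every $h_t$ has zero risk and $\Delta=0$. The models $h_1,\dots,h_N$ agree outside a set of measure at most $16N/n$ under the product of the feature marginals. Thus $\Delta_S\le16N/n$ and $|\phi(h_t)-\phi(h_1)|\le16N/n$. For large $n$, this gives part 1 of the theorem.

**The Gap in FI.** Resampling the second feature causes an error of $h_1$ only if the original label is $0$ and the replacement comes from label $1$. So $\phi(h_1)$ is one quarter of the mean of $T$ over the active rows and columns.

Given the active sets, entries that share no row or column are independent. By Chebyshev's inequality, $\phi(h_1)\to\tau_\theta/4$ in probability, where
$$\tau_\theta:=\mathbb E\,\Lambda(sg(u,v)/\sigma).$$
Here $(u,v)$ is uniform on $\Omega_0\times\Omega_\theta$, and $\Lambda$ is the standard normal distribution function.

By (3), $\mathbb Eg=\gamma^2\cos\theta$. Moreover, $|g|\le2K$ and $|\Lambda(x)-\frac12-x/\sqrt{2\pi}|\le|x|^3/(6\sqrt{2\pi})$. Hence
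$$\tau_0-\tau_\pi\ge\frac{2s}{\sqrt{2\pi}\,\sigma}\Big(\frac1{K^2}-\frac{8s^2K^3}{6\sigma^2}\Big)\ge\frac s{2K^3}.\tag{4}$$

**Reduction to the Chain Game.** Call the rows and columns hit by the $N$ observations *data rows* and *data columns*. Let $\mathcal E$ be the event that an observation hits a row or column touched by an evaluation at an earlier step. A union bound gives $\mathbb P(\mathcal E)\le16NQ/n+o(1)=o(1)$.

A data row and a data column arrive at different steps, because they come with different labels. Outside $\mathcal E$, their intersection can be evaluated only after the earlier one has been memorized. The table entry at that intersection is therefore never read.

We next replace the joint law of the instance and the stream by a *planted* law. Draw the labels as before, and choose the data rows and data columns uniformly without replacement. Their vectors are uniform on $\Omega_0$ and $\Omega_\theta$, respectively, and all other vectors are uniform on $\mathbb D^K$. The noise and the positions within cells are unchanged.

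Suppose there are $k$ data rows and $n'$ active rows. On the support of the planted law, the original density divided by the planted density is
$$\beta^kn(n-1)\cdots(n-k+1)/(n')^k$$
times the analogous factor for columns. Since $n'/n\to\beta$ in planted probability, this ratio tends to one in probability. The two laws thus have total variation distance $o(1)$.

Under the planted law, the stream's distribution does not depend on $\theta$, and we condition on the stream. Put $x(r)=\gamma$ for data rows and $y(c)=\gamma e^{\mathrm i\theta}$ for data columns. For all other rows and columns, these numbers are zero. Let
$$u'(r):=u(r)-x(r)\mathbf 1,\qquad v'(c):=v(c)-y(c)\mathbf 1 .$$
The coordinates of these vectors are independent and rotation invariant, with laws that do not depend on $\theta$.

Non-data rows are exchangeable, so we may generate them in the order of first use, and likewise for columns. At most $N+Q\le M$ rows and as many columns are needed. Condition also on the moduli of their coordinates.

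Give each row one vertex in every even layer, and each column one vertex in every odd layer. For a pair $(r,c)$, the products of radius and phase along the layers are
$$(\zeta_0,\dots,\zeta_{2K+1}):=\big(x(r),\,v'_1(c),\,u'_1(r),\,\dots,\,v'_K(c),\,u'_K(r),\,y(c)\big).$$
This is an instance of the chain game. Unless $r$ and $c$ both come from the data, the last term of (3) vanishes, and
$$g(u(r),v(c))=\sum_{l=0}^{2K}\epsilon_l\operatorname{Re}(\zeta_l\bar\zeta_{l+1}).$$
Here $\epsilon_l=-1$ for $l=2,4,\dots,2K-2$, and $\epsilon_l=1$ otherwise.

To simulate $T_{rc}$, query the $2K+1$ corresponding edges, add the real parts of the answers with the signs $\epsilon_l$, and compare the sum with zero. The noise in this sum has variance $\sigma^2$, and different pairs $(r,c)$ use disjoint edges. All other model outputs are determined by the stream.

The simulation uses at most $M$ queries. It is exact until it needs the entry of a data row and a data column, at which point we abort. This happens with probability $o(1)$. By Proposition 1, the laws of $\hat\phi$ for the two random instances have total variation distance at most $0.06+o(1)$.

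**Conclusion.** Let $\varepsilon:=s/(32K^3)$, which is at least $cQ^{-1/4}(\log Q)^{-10}$. By (4), the open intervals of radius $2\varepsilon$ around $\tau_0/4$ and $\tau_\pi/4$ are disjoint. For one value of $\theta$, therefore,
$$\mathbb P\big(|\hat\phi-\tau_\theta/4|\ge2\varepsilon\big)\ge0.47-o(1).$$
With probability $1-o(1)$, the instance is admissible, satisfies part 1, and has $|\phi(h_t)-\tau_\theta/4|\le\varepsilon$ for all $t\le N$ and all streams. For large $n$, averaging gives one such instance on which the displayed event has probability at least $1/3$. This proves part 2. ∎

### Proof of Theorem 3

Theorem 1 gives the upper bound, and Theorem 2 gives the second term of the lower bound.

For the first term, take the static model $h(x)=\mathbf 1\{x^{(2)}\ge\frac12\}$ and $Y=h(X)$. Let $\mathbb P(Y=1)=p$, with $X$ uniform on each half of the square. Then $\phi(h)=2p(1-p)$, and model evaluations carry no information about $p$.

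For $p=\frac14$ and $p=\frac14+\frac1{8\sqrt N}$, the FI values differ by at least $1/(16\sqrt N)$. The Kullback–Leibler divergence of the second stream from the first is at most $1/12$. Pinsker's inequality and the two-point argument used above give $\mathcal R(N,q)\ge c/N$. The larger of the two lower bounds is at least half their sum. ∎

## Two Variants of the Hard Instance

**Warm-up.** Theorem 2 remains true if any fixed number of steps precedes the window. Let the learner use an all-zero table during those steps. Evaluations in that period reveal no entry of $T$, and cells observed in that period are later answered from memory. The chain game needs no additional vertices or queries, and the $o(1)$ terms still vanish as $n\to\infty$.

**Unbounded Densities.** Let rows and columns be active independently with a small probability $\beta$. Let $T$ be either zero or the indicator of the active block. As $n\to\infty$, the two FI values tend to $0$ and $1/4$.

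Under the planted law and outside $\mathcal E$, every entry that is read involves a non-data row or column. With probability at least $1-2Q\beta-o(1)$, none of these is active, and the two transcripts agree. Letting $\beta\to0$ shows that, without a bound on $\kappa$, the worst-case error stays bounded away from zero for all $N$ and $q$.
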